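\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Universal Compressed Sensing: A Constant Number of Matrices Imitates the Gaussian Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal compressed sensing recovers a structured signal without being told its structure. It relies on a fully random matrix, and no single fixed matrix can serve instead. We show that, at a fixed sampling rate and noise level, almost all of this randomness can be removed. We construct a list of explicit sparse matrices, whose number does not depend on the dimension $n$, such that for every signal distribution of bounded power nearly all of them convey the same information as a Gaussian matrix, up to $\e n$. With $O(\log n)$ random bits and $\e n$ further rows, we match the mean square error of any decoder for Gaussian measurements, up to $\e$ per coordinate, on every individual signal. The same matrices recover every codebook of size $2^{n^{1-\Omega(1)}}$ with polynomially small error, and for this $\Omega(\log n)$ random bits are necessary.
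\end{abstract}

\section{Introduction}\label{sec:intro}

A universal data compressor is a short deterministic program, and it reaches the entropy rate of every stationary ergodic source \cite{cover}. Compressed sensing \cite{Donoho,CRT} replaces the compressor by a linear map. It was developed first for sparse signals, and then for other structures one at a time.

Jalali, Maleki and Baraniuk asked whether sampling and recovery can also be universal, and what it costs not to know the structure \cite{JM,JMB,JMB2}. They measured structure by Kolmogorov complexity. Their minimum complexity pursuit (MCP) algorithm recovers any simple signal from few measurements, and it is stable in noise \cite{JMB}. The sampling side of their answer is a matrix of independent Gaussian entries, an object far more complex than the signals that it measures.

Some randomness is unavoidable in this theory. For sparse signals one can hope for a good deterministic matrix, but a computable matrix with fewer rows than columns annihilates a signal of complexity $O(\log n)$. More generally, a rational matrix generated from $b$ random bits annihilates a signal of complexity $b+O(\log n)$. Hence any analysis in which one matrix separates all signals of complexity $k$, as in \cite{JMB}, needs at least about $k$ random bits. How many bits does universal sampling itself need? Does saving them cost measurements, or accuracy?

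In this paper we address these questions when the sampling rate and the signal-to-noise ratio are fixed. Theorem~\ref{thm:1} shows that a \emph{constant} number of random bits reproduces the mutual information of the Gaussian ensemble for all signal distributions at once. No independence, stationarity or sparsity is assumed, and the distribution may be chosen with knowledge of the list of matrices. Each matrix can be applied in time $O(n)$. Theorem~\ref{thm:2} shows that $O(\log n)$ random bits reproduce the reconstruction error of any Gaussian decoder, including MCP, signal by signal. Our matrices are explicit. Our decoders, like MCP, are not efficient.

The matrices of Theorem~\ref{thm:1} have the form $\sum_l G_l\otimes U_l$, where the $G_l$ are random matrices of constant size and the $U_l$ are fixed signed permutations that form a quantum expander. The main observation is that the second derivative of the mutual information involves the signal only through a quadratic form in its posterior covariance. A quantum expander gives this form nearly its Gaussian value, whatever the covariance is.

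Section~\ref{sec:def} fixes the notation. Section~\ref{sec:info} constructs the constant list and proves Theorem~\ref{thm:1}. Section~\ref{sec:rec} treats recovery and gives the lower bound. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. Three auxiliary lemmas are in Appendix A.

\section{Definitions}\label{sec:def}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Logarithms are natural. Constants hidden in $O(\cdot)$ are absolute in all formal statements and proofs. Let $\Bc\triangleq\{x\in\R^n:\|x\|^2\le n\}$, which contains $[0,1]^n$. The letter $W$ denotes a standard Gaussian vector. The letter $G$ denotes a $d\times n$ matrix with i.i.d.\ $\Nc(0,1/d)$ entries, so that $\E G^TG=I$.

A random matrix is \emph{explicit with $b$ random bits} if its entries can be computed, to any given precision, in polynomial time from $b$ fair bits. Signal, matrix and noise are independent. A \emph{decoder} is a measurable function of the matrix and the measurements.

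Let $\hat g\in\R^N$ have independent coordinates, each a sum of $\nu$ random signs divided by $\sqrt\nu$. It can be coupled with $g\sim\Nc(0,I_N)$ so that \cite{Rio}
\begin{equation}\label{eq:clt}
\E\|\hat g-g\|^2=O(N/\nu).
\end{equation}

\subsection{Kolmogorov complexity}
For $x\in[0,1]^n$, let $[x]_m$ be obtained by keeping the first $m$ bits of each coordinate, and let $K^{[\cdot]_m}(x)$ be the Kolmogorov complexity of $[x]_m$. Given a budget $k$, the noisy MCP decoder of \cite{JMB} minimizes $\|Gx-y\|$ subject to $K^{[\cdot]_m}(x)\le k$.

\subsection{Information as a function of the matrix}
Let $X\in\R^n$ be finitely supported, and let $\Sigma\triangleq\E XX^T$. For $S\succeq0$, put $Y_S\triangleq S^{1/2}X+W$ and
\[
J(S)\triangleq I(X;Y_S),\qquad \Gamma_S\triangleq{\rm Cov}(X\mid Y_S),\qquad \mmse(S)\triangleq\E\tr\Gamma_S .
\]
Observing $AX+W$ is equivalent to observing $Y_{A^TA}$. For symmetric $H$, the matrix I-MMSE formulas \cite{PV,PP,RPD} state that
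\begin{equation}\label{eq:immse}
\nabla J(S)=\tfrac12\E\Gamma_S,\qquad \nabla^2J(S)[H,H]=-\tfrac12\E\tr(\Gamma_SH\Gamma_SH).
\end{equation}
These expressions are bounded and continuous up to the boundary of the cone. We use two standard consequences of \eqref{eq:immse}, data processing and the chain rule.

\begin{itemize}
\item[(J1)] $J$ is concave, $J(0)=0$, and $0\preceq\nabla J(S')\preceq\nabla J(S)\preceq\Sigma/2$ whenever $S\preceq S'$. Hence, for $H\succeq0$, the increment $J(S+H)-J(S)$ lies in $[0,\frac12\tr(H\Sigma)]$ and is nonincreasing in $S$.
\item[(J2)] For $H\succeq 0$, the quantities $J(S+H)-J(S)$ and $\mmse(S+H)$ are the averages of $J(H)$ and $\mmse(H)$ computed for the posterior law of $X$ given $Y_S$.
\end{itemize}

We work mostly with the smoothed functional
\[
\Psi(S)\triangleq\int_0^1J(tS)\,\frac{dt}{t}.
\]
Since $\nabla\Psi(S)=\int_0^1\nabla J(tS)\,dt$, it also satisfies (J1).

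\section{A constant number of matrices}\label{sec:info}

\begin{theorem}\label{thm:1}
For every $\e\in(0,1/2)$ there is $d_0$ such that the following holds for all $n\ge d\ge d_0$. There is an explicit random $d\times n$ matrix $A$ with $(n/\e d)^{O(1)}$ random bits, with $(n/\e d)^{O(1)}$ nonzero entries in each row and column, and with $\E A^TA=I$, such that every random vector $X\in\R^n$ with finite second moment satisfies
\begin{equation}\label{eq:thm1}
\E_A\big|I(X;AX+W)-I(X;GX+W\mid G)\big|\le\e\,\E\|X\|^2 .
\end{equation}
Here the first mutual information is computed with $A$ held fixed.
\end{theorem}

At a fixed rate $d/n$, the matrix $A$ is thus drawn from a list whose length does not depend on $n$. For each law with $\E\|X\|^2\le Pn$, all but a fraction $\sqrt\e$ of the list is within $\sqrt\e P$ of the Gaussian information per coordinate. Rescaling $X$ covers other noise levels with the same list. The exceptional fraction cannot be removed, since $X$ may lie in the kernel of one member.

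We first isolate the properties of the Gaussian ensemble that matter.

\begin{definition}
Matrices $C_1,\dots,C_N\in\R^{d\times n}$ form a \emph{$\lambda$-mixing frame} if, for all $\Gamma\in\R^{n\times n}$ and $M\in\R^{n\times d}$,
\begin{equation}\label{eq:mix}
\sum_\alpha C_\alpha^TC_\alpha=I,\qquad
\Big\|\sum_\alpha C_\alpha\Gamma C_\alpha^T-\frac{\tr\Gamma}{d}I\Big\|_F\le\lambda\|\Gamma\|_F,\qquad
\Big|\sum_\alpha\tr(MC_\alpha MC_\alpha)\Big|\le\lambda\|M\|_F^2 .
\end{equation}
For $g\in\R^N$ we put $A(g)\triangleq\sum_\alpha g_\alpha C_\alpha$.
\end{definition}

Let $E_{ij}$ denote the matrix units. The $dn$ matrices $E_{ij}/\sqrt d$ form a $(1/d)$-mixing frame, and for it $A(g)$ has the law of $G$ when $g$ is standard Gaussian. There are much smaller frames. Call an integer $m$ \emph{admissible} if $m=q^2+q+1$ for an odd prime $q$. By the prime number theorem, the ratio of consecutive admissible integers tends to one.

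\begin{lemma}\label{lem:frame}
Let $\lambda\in(0,1/2)$, $p=\lceil1/\lambda\rceil$ and $r\ge p$, and let $m$ be admissible. There is an explicit $\lambda$-mixing frame in $\R^{pm\times rm}$ with $N=r^{O(1)}$ members. Each member has at most one nonzero entry in each row and column, and $\|A(g)\|\le\|g\|/\sqrt p$.
\end{lemma}

{\em Proof:} Take $U_1,\dots,U_L$ from Lemma~\ref{lem:expander} with $\lambda_0=\lambda\sqrt{p/r}$, and let $\mathcal T(M)=L^{-1}\sum_lU_lMU_l^T$. Define
\[
C_{ijl}=(pL)^{-1/2}E_{ij}\otimes U_l,\qquad i\le p,\ j\le r,\ l\le L .
\]
The first condition in \eqref{eq:mix} is immediate. In terms of $m\times m$ blocks,
\[
\sum_{i,j,l} C_{ijl}\Gamma C_{ijl}^T=p^{-1}I_p\otimes\mathcal T\Big(\sum_j\Gamma_{jj}\Big).
\]
The Frobenius distance of this matrix from $(\tr\Gamma/pm)I$ is at most $p^{-1/2}\lambda_0\|\sum_j\Gamma_{jj}\|_F\le\lambda_0\sqrt{r/p}\,\|\Gamma\|_F$. The third sum in \eqref{eq:mix} equals $(pL)^{-1}\sum_{i,j,l}\tr(M_{ji}U_lM_{ji}U_l)$, whose modulus is at most $\|M\|_F^2/p$. Finally, let $G_l$ be the $p\times r$ matrix $(g_{ijl})_{ij}$. Then $\|A(g)\|\le(pL)^{-1/2}\sum_l\|G_l\|_F\le\|g\|/\sqrt p$.
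\qed

In particular, for this frame and any random vectors with $\E\|g\|^2\le N$ and $\E\|g'\|^2\le N$,
\begin{equation}\label{eq:gram}
\E\|A(g)^TA(g)-A(g')^TA(g')\|\le2\big(N\E\|g-g'\|^2\big)^{1/2}.
\end{equation}

The next lemma is the key step. Its main term $\Theta$ does not depend on the frame, and its error term is controlled by the information itself.

\begin{lemma}\label{lem:key}
Let $(C_\alpha)$ be a $\lambda$-mixing frame in $\R^{d\times n}$. Let $A\in\R^{d\times n}$ be arbitrary, let $\delta>0$, and put $S=A^TA+\delta I$ and $H_\alpha=A^TC_\alpha+C_\alpha^TA$. Then
\[
\Big|\sum_\alpha\nabla^2\Psi(S)[H_\alpha,H_\alpha]+\Theta\Big|\le\frac\lambda\delta\Big(J(S)-\tr\big(S\nabla J(S)\big)\Big),
\]
where
\[
\Theta\triangleq\frac1d\int_0^1t\,\E\big[\tr(A\Gamma_{tS}A^T)\tr\Gamma_{tS}\big]\,dt .
\]
\end{lemma}

{\em Proof:} For symmetric $\Gamma$, expanding $H_\alpha$ gives
\[
\tfrac12\sum_\alpha\tr(\Gamma H_\alpha\Gamma H_\alpha)
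=\tr\Big(A\Gamma A^T\sum_\alpha C_\alpha\Gamma C_\alpha^T\Big)+\sum_\alpha\tr(\Gamma A^TC_\alpha\Gamma A^TC_\alpha).
\]
By \eqref{eq:mix}, this differs from $d^{-1}\tr(A\Gamma A^T)\tr\Gamma$ by at most
\begin{align*}
\lambda\big(\|A\Gamma A^T\|_F\|\Gamma\|_F+\|A\Gamma\|_F^2\big)
&\le\frac{\lambda}{2\delta}\big(\|A\Gamma A^T\|_F^2+2\delta\|A\Gamma\|_F^2+\delta^2\|\Gamma\|_F^2\big)\\
&=\frac{\lambda}{2\delta}\tr(\Gamma S\Gamma S).
\end{align*}
The bound holds for every $\Gamma$, so we may substitute $\Gamma=\Gamma_{tS}$ even though it depends on $A$. Take expectations, multiply by $t$ and integrate. By \eqref{eq:immse},
\[
\nabla^2\Psi(S)[H,H]=-\tfrac12\int_0^1t\,\E\tr(\Gamma_{tS}H\Gamma_{tS}H)\,dt .
\]
With $\phi(t)=J(tS)$, we also have
\[
\tfrac12\int_0^1t\,\E\tr(\Gamma_{tS}S\Gamma_{tS}S)\,dt=-\int_0^1t\phi''(t)\,dt=\phi(1)-\phi'(1).
\]
These identities give the claim.
\qed

{\em Proof of Theorem~\ref{thm:1}:} We may assume that $X$ is finitely supported. Indeed, a general $X$ is the $L^2$ limit of its conditional expectations on finite partitions. The information through a Gaussian channel is continuous under such limits \cite{WV}, and dominated convergence applies to the average over $G$.

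Put $v=\E\|X\|^2$, $\lambda=(\e/10)^4$ and $p=\lceil1/\lambda\rceil$. For $d\ge d_0$ there is an admissible $m$ with $(1-\lambda)d\le pm\le d$. Let $r=\lceil n/m\rceil=O(pn/d)$. Padding $X$ with zeros, we may assume that $n=rm$. Let $G'$ be the normalized Gaussian matrix with $pm$ rows. By (J1), both $\E J(G^TG)$ and $\E J(G'^TG')$ exceed $\E J(\frac{pm}dG'^TG')$ by an amount in $[0,\lambda v/2]$. At a cost of $\lambda v$ we may therefore assume that $d=pm$; the remaining rows of $A$ are set to zero. Take the frame of Lemma~\ref{lem:frame}, and let $g\sim\Nc(0,I_N)$.

\emph{Interpolation.} Let $\delta=\sqrt\lambda$, $f(A)=\Psi(A^TA+\delta I)$ and $A_\tau=\sqrt\tau A(g)+\sqrt{1-\tau}\,G$. Gaussian integration by parts gives
\[
\frac{d}{d\tau}\E f(A_\tau)=\frac12\E\Big[\sum_\alpha\nabla^2f(A_\tau)[C_\alpha,C_\alpha]-\frac1d\sum_{i,j}\nabla^2f(A_\tau)[E_{ij},E_{ij}]\Big].
\]
In the notation of Lemma~\ref{lem:key},
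\[
\nabla^2f(A)[C_\alpha,C_\alpha]=2\tr\big(C_\alpha^TC_\alpha\nabla\Psi(S)\big)+\nabla^2\Psi(S)[H_\alpha,H_\alpha].
\]
Both frames are $\lambda$-mixing, so the gradient terms cancel and so do the terms $\Theta$. The derivative is therefore at most $(\lambda/\delta)\E J(A_\tau^TA_\tau+\delta I)\le\lambda v/\delta$ in modulus. Removing $\delta I$ lowers $\Psi$ by an amount in $[0,\delta v/2]$. With $Q=A(g)^TA(g)$, we conclude that
\begin{equation}\label{eq:psi}
|\E\Psi(Q)-\E\Psi(G^TG)|\le2\sqrt\lambda\,v .
\end{equation}

\emph{From $\Psi$ to $J$.} Let $\eta=\lambda^{1/4}$. For $t\ge1$ we have $J(S)\le J(tS)\le tJ(S)$, and hence
\[
(1-\eta/2)J(S)\le\eta^{-1}\big[\Psi((1+\eta)S)-\Psi(S)\big]\le J(S).
\]
Applying \eqref{eq:psi} to $X$ and to $\sqrt{1+\eta}\,X$ gives
\[
|\E J(Q)-\E J(G^TG)|\le6\sqrt\lambda\,v/\eta+\eta v/4\le7\lambda^{1/4}v .
\]

\emph{Concentration.} The derivative of $g\mapsto J(Q)$ in a unit direction $h$ is $\tr(A(h)\bar\Gamma A(g)^T)$, where $\bar\Gamma=2\nabla J(Q)\preceq\Sigma$. By the Cauchy--Schwarz inequality its square is at most
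\[
\tr\big(A(h)\Sigma A(h)^T\big)\tr(Q\Sigma)\le (v/p)\tr(Q\Sigma).
\]
The Gaussian Poincar\'e inequality gives ${\rm Var}\,J(Q)\le v^2/p\le\lambda v^2$.

\emph{Discretization.} Let $A=A(\hat g)$, so that $\E A^TA=I$. By \eqref{eq:clt} and \eqref{eq:gram}, some $\nu=O(N^2/\lambda^2)$ gives a coupling with $\E\|A^TA-Q\|\le\lambda$. Then $\E|J(A^TA)-J(Q)|\le\lambda v$ by (J1).

The errors add up to at most $10\lambda^{1/4}v=\e v$. The matrix $A$ uses $N\nu$ random bits, and it has at most $N$ nonzero entries in each row and column.
\qed

The constant list already matches the Gaussian estimation error if the decoder is given a faint side observation $\sqrt s\,X+W'$.

\begin{corollary}\label{cor:side}
For the matrix of Theorem~\ref{thm:1}, every finitely supported $X$ and every $s>0$,
\[
\E\mmse(A^TA+sI)\le\E\mmse(G^TG)+4\e\,\E\|X\|^2/s .
\]
\end{corollary}

{\em Proof:} By \eqref{eq:immse} and (J1),
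\[
\mmse(S+sI)\le\frac2s\big[J(S+sI)-J(S)\big]\le\mmse(S).
\]
Apply \eqref{eq:thm1} to $X$ and, using (J2), to its posterior given $Y_{sI}$. It follows that the expectations of the middle term at $S=A^TA$ and at $S=G^TG$ differ by at most $4\e\E\|X\|^2/s$.
\qed

\section{Stable recovery from $O(\log n)$ random bits}\label{sec:rec}

A loss of $\e n$ in information may leave exponentially many candidate signals that are far from each other. The side observation in Corollary~\ref{cor:side} decides among them. In this section we replace it by a few more rows. The signal $x_o\in\Bc$ is now deterministic, and the measurements are $y_o=Ax_o+\sigma W$.

\begin{theorem}\label{thm:2}
There are absolute constants $c,C_0>0$ such that for every $\e\in(0,1/2)$ there is $C$ with the following property. For $n\ge C$ and $\e n\le d\le n$, there is an explicit random matrix $A$ with at most $C_0\log n+C$ random bits, at most $d+\e n$ rows, and $\E A^TA\preceq(1+\e)I$, such that for every $\sigma\in[\e,1/\e]$:
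\begin{itemize}
\item[(i)] For every decoder $\Delta$ there is a decoder $\Delta'$ such that, for all $x_o\in\Bc$,
\[
\E\|\Delta'(A,Ax_o+\sigma W)-x_o\|^2\le\E\|\Delta(G,Gx_o+\sigma W)-x_o\|^2+\e n .
\]
\item[(ii)] For every $k\ge1$ and every nonempty $\Cc\subset\R^n$ with $|\Cc|\le2^k$, there is a decoder $\Delta'$ such that, for all $x_o\in\Bc$,
\[
\E\|\Delta'(A,Ax_o+\sigma W)-x_o\|^2\le\min_{u\in\Cc}\|x_o-u\|^2+Cn(k/n)^c .
\]
\end{itemize}
\end{theorem}

The law of $A$ depends only on $n$, $d$ and $\e$. One list of polynomially many matrices therefore inherits, within these tolerances, every mean square error guarantee for Gaussian measurements, whatever notion of structure the guarantee uses. For Kolmogorov complexity this reads as follows.

\begin{corollary}
In the setting of Theorem~\ref{thm:2}, fix a resolution $m$ and a budget $k$. Some decoder for $A$ has, on every $x_o\in[0,1]^n$, a mean square error per coordinate at most $\e$ above that of noisy MCP with a Gaussian matrix. Some decoder for $A$ has mean square error per coordinate at most $4^{-m}+C((k+1)/n)^c$ on every $x_o$ with $K^{[\cdot]_m}(x_o)\le k$.
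\end{corollary}

{\em Proof:} Apply (i) to MCP. Apply (ii) to the fewer than $2^{k+1}$ vectors $[x]_m$ of complexity at most $k$.
\qed

The number of random bits in Theorem~\ref{thm:2} has the optimal order.

\begin{proposition}
Suppose that a random matrix takes $M$ values, has at most $(1-\gamma)n$ rows, and satisfies (ii) at some noise level. Then $M\ge\min\{\gamma n,(n^c/C)^{1/(1+c)}\}$.
\end{proposition}

{\em Proof:} Let the values be $A_1,\dots,A_M$, with $M\le\gamma n$. Choose orthonormal vectors $v_i\in\ker A_i$ one at a time. Let $x_o$ be uniform on $\Cc=\{\sqrt{n/M}\sum_i\pm v_i\}\subset\Bc$. When $A_i$ is used, the $i$th sign is independent of the measurements, so every decoder has average error at least $n/M$. Part (ii) with $k=M$ gives $1/M\le C(M/n)^c$.
\qed

We prove Theorem~\ref{thm:2} through three lemmas. The first halves the dimension using a constant number of random bits. It will be iterated many times, so the error in \eqref{eq:thm1} is too large for it: we need a bound that loses nothing when $J$ is linear. Define
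\[
\varphi_X(t)\triangleq\frac{2J(tI)}{t}=\frac1t\int_0^t\mmse(sI)\,ds .
\]
This function is nonincreasing, and $\mmse(tI)\le\varphi_X(t)\le\E\|X\|^2$. For a fixed matrix $A$ we have $\varphi_{AX}(t)=2J(tA^TA)/t$.

\begin{lemma}\label{lem:half}
For $\theta\in(0,1/4)$ there are $\Lambda\le\theta^{-O(1)}$ and $n_0$ such that the following holds for $n\ge n_0$. There is an explicit random matrix $A$ with $n$ columns, between $n/16$ and $n/2$ rows, at most $\Lambda$ random bits, $\|A\|^2\le\Lambda$ and $\E A^TA=I$, such that for every finitely supported $X$ with $\|X\|\le R$ and every $t>0$,
\begin{equation}\label{eq:half}
\E\varphi_{AX}(t)\ge(1-2\theta)\varphi_X(t)+2\theta\varphi_X(2\Lambda t)-2\Lambda tR^4/n .
\end{equation}
\end{lemma}

{\em Proof:} Replacing $X$ by $\sqrt tX$, we may take $t=1$. Put $\eta=\theta/2$, $\delta=\theta^2/12$ and $\lambda=\delta^2$. Use Lemma~\ref{lem:frame} with $r=16p$ and an admissible $m\in[n/r,8n/r]$, padding $X$ with zeros. Let $A=A(\hat g)$ and $Q=A^TA$.

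\emph{A martingale that ends near $Q+\delta I$.} Let $(g_\tau)$ be a standard Brownian motion in $\R^N$. Let $T$ be the smaller of $1$ and its exit time from the ball of radius $\varrho$. By the first condition in \eqref{eq:mix},
\[
S_\tau=A(g_\tau)^TA(g_\tau)+(1+\delta-\tau)I
\]
is a martingale with $dS_\tau=\sum_\alpha H_\alpha\,dg_{\tau,\alpha}$, where $H_\alpha=A(g_\tau)^TC_\alpha+C_\alpha^TA(g_\tau)$. Doob's inequality gives $\E(1-T)\le N/\varrho^2$, and $\E\|g_T-g_1\|^2=N\E(1-T)$. By \eqref{eq:clt} and \eqref{eq:gram}, we can therefore choose $\varrho,\nu\le\theta^{-O(1)}$ and a coupling with
\begin{equation}\label{eq:couple}
\E\|S_T-(Q+\delta I)\|\le\delta^2 .
\end{equation}
Put $\Lambda=\lceil N\nu+8\varrho^2/\theta+2\rceil$. Then $Q+\delta I$, and $S_\tau$ for $\tau\le T$, lie between $\delta I$ and $\Lambda I$.

\emph{Removing the linear part.} For $0\preceq S\preceq\Lambda I$, define
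\[
F(S)=J(S)-\tr\big(S\nabla J(\Lambda I)\big),\qquad \Phi(S)=\int_0^1F(tS)\,\frac{dt}t,\qquad f=F(I).
\]
On this domain $F$ and $\Phi$ are concave, vanish at $0$, and have positive semidefinite nonincreasing gradients. Moreover $\nabla^2\Phi=\nabla^2\Psi$, and
\[
J(S)-\tr(S\nabla J(S))=F(S)-\tr(S\nabla F(S))\le F(S).
\]
Apply It\^o's formula to $\Phi(S_\tau)$, and use Lemma~\ref{lem:key} with $1+\delta-\tau\ge\delta$ in place of $\delta$. Every posterior covariance has trace at most $R^2$, so $\Theta\le\varrho^2R^4/(2pm)\le8\varrho^2R^4/n$. Jensen's inequality gives $\E F(S_{\tau\wedge T})\le F((1+\delta)I)\le2f$. Therefore
\[
\E\Phi(S_T)\ge\Phi(I)-\delta f-4\varrho^2R^4/n .
\]
For $\delta I\preceq S\preceq\Lambda I$ we have $\tr\nabla\Phi(S)\le\tr\nabla\Phi(\delta I)=F(\delta I)/\delta\le f/\delta$. So $\Phi$ is $(f/\delta)$-Lipschitz there in the operator norm, and \eqref{eq:couple} gives
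\begin{equation}\label{eq:lower}
\E\Phi(Q+\delta I)\ge\Phi(I)-2\delta f-4\varrho^2R^4/n .
\end{equation}

\emph{Removing $\delta I$.} By Jensen's inequality, and since $F(tI)\ge tf$ for $t\le1$,
\begin{equation}\label{eq:upper}
\E\Phi((1-\eta)Q+\delta I)\le\Phi((1-\eta+\delta)I)\le\Phi(I)-(\eta-\delta)f .
\end{equation}
On the other hand, because $\nabla\Phi$ is nonincreasing,
\[
\Phi(Q+\delta I)-\Phi((1-\eta)Q+\delta I)\le\Phi(Q)-\Phi((1-\eta)Q)=\int_{1-\eta}^1F(tQ)\,\frac{dt}t\le\frac{\eta}{1-\eta}F(Q).
\]
Combining this with \eqref{eq:lower} and \eqref{eq:upper}, we obtain
\[
\E F(Q)\ge(1-\eta)(1-3\delta/\eta)f-\frac{4\varrho^2R^4}{\eta n}\ge(1-\theta)f-\frac{\Lambda R^4}n .
\]
Since $\E Q=I$, this says that
\[
\E J(Q)\ge(1-\theta)J(I)+\theta\tr\nabla J(\Lambda I)-\Lambda R^4/n .
\]
Concavity gives $J(2\Lambda I)\le\Lambda J(I)+\Lambda\tr\nabla J(\Lambda I)$. Hence
\[
\E J(Q)\ge(1-2\theta)J(I)+(\theta/\Lambda)J(2\Lambda I)-\Lambda R^4/n,
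\]
which is \eqref{eq:half} at $t=1$.
\qed

From now on, fix $\theta$ so small that $(2\Lambda)^{4\theta}\le2^{1/4}$. This is possible because $\Lambda\le\theta^{-O(1)}$. Then $\theta$, $\Lambda$ and $n_0$ are absolute constants.

\begin{lemma}\label{lem:block}
There is an absolute constant $C_1\ge1$ with the following property. Let $D=2^j$, $j\ge1$, and $n\ge n_0D^4$. There is an explicit random matrix $B$ with at most $n/D$ rows, $\Lambda j$ random bits and $\E B^TB=I$, such that for every finitely supported $X\in\Bc$ and every $t>0$,
\[
\E\varphi_{BX}(t)\ge\mmse(D^{1/4}tI)-(D^{-\theta/2}+D^{C_1}t)\,n .
\]
\end{lemma}

{\em Proof:} Let $B=A_j\cdots A_1$, with independent factors from Lemma~\ref{lem:half}. Apply \eqref{eq:half} to $A_j$, conditionally on the other factors, then to $A_{j-1}$, and so on. In each application the dimension is at least $16^{-j}n$, the squared radius is at most $\Lambda^jn$, and the argument of $\varphi$ is at most $(2\Lambda)^jt$. The weights $1-2\theta$ and $2\theta$ sum to one, so the additive errors total at most $2j\Lambda(32\Lambda^3)^jtn\le D^{C_1}tn$. Thus, with $Z$ binomial with parameters $j$ and $2\theta$,
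\[
\E\varphi_{BX}(t)\ge\E\varphi_X\big((2\Lambda)^Zt\big)-D^{C_1}tn .
\]
By Chernoff's bound, $Z>4\theta j$ has probability at most $e^{-2\theta j/3}\le D^{-\theta/2}$. Otherwise $(2\Lambda)^Z\le D^{1/4}$. The claim follows because $\varphi_X$ is nonincreasing and $\mmse(tI)\le\varphi_X(t)\le n$.
\qed

Lemma~\ref{lem:block} saves a factor $D$ in dimension and pays only $D^{1/4}$ in signal-to-noise ratio. We use this gap to weaken the side observation. The argument adapts the way in which \cite{TUZ} obtains a condenser from the reconstruction proof of \cite{NW,Trevisan}.

\begin{lemma}\label{lem:round}
There are absolute constants $c_1,s_*\in(0,1)$ and $n_1$ such that the following holds for $n\ge n_1$ and $n^{-2}\le s\le s_*$. There is an explicit random matrix $V$ with at most $s^{c_1}n$ rows, $O(\log(1/s))$ random bits and $\E V^TV\preceq s^{c_1}I$, such that for every finitely supported $X\in\Bc$ and every $S\succeq0$,
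\[
\E\mmse(S+V^TV+s^{1+c_1}I)\le\mmse(S+sI)+s^{c_1}n .
\]
\end{lemma}

{\em Proof:} By (J2) it suffices to treat $S=0$. Let $a=1/(C_1+10)$, and let $j$ be the largest multiple of $8$ with $D=2^j\le s^{-a}$. For small $s_*$ and large $n_1$, we have $j\ge 8$, $n_0D^4\le n$ and $D^{C_1}s\le1/D$. Write the matrix of Lemma~\ref{lem:block} as $B(\omega)$, where $\omega\in\{0,1\}^\ell$ and $\ell=\Lambda j$. Put
\[
b=D^{1/2},\qquad\rho=D^{1/4},\qquad t=sD^{-3/8}.
\]
Take sets $T_1,\dots,T_b$ from Lemma~\ref{lem:design}. Their ground set has size $\ell\lceil\ell/\log\rho\rceil=O(j)$. Let $z$ be a uniform binary string indexed by it, and put $Q_h=tB(z|_{T_h})^TB(z|_{T_h})$.

Choose $i$ uniformly from $\{1,\dots,b\}$. For each $h<i$, list the matrices $\sqrt tB(z'|_{T_h})$ as $z'$ ranges over the strings that agree with $z$ outside $T_i$. There are $2^{|T_h\cap T_i|}$ values of $z'|_{T_h}$, and we list one matrix for each. Let $V$ be the stack of all the listed matrices. It has at most $\rho bn/D=D^{-1/4}n$ rows, and $\E V^TV\preceq\rho btI=sD^{3/8}I$. By construction,
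\[
V^TV\succeq Q_1+\dots+Q_{i-1}.
\]
Also, $V$ depends only on $i$ and on the bits of $z$ outside $T_i$, so $z|_{T_i}$ is uniform and independent of $V$.

By (J1), telescoping over $i$, and Jensen's inequality,
\[
\E\big[J(V^TV+Q_i)-J(V^TV)\big]\le\frac1b\E J(Q_1+\dots+Q_b)\le\frac{J(btI)}b\le\frac t2\Big(\mmse(sI)+\frac{sn}{bt}\Big).
\]
In the last step we bounded $\mmse(uI)$ by $n$ for $u\le s$, and by $\mmse(sI)$ for $u\ge s$. Now apply Lemma~\ref{lem:block} to the posterior of $X$ given $V$ and $VX+W$. By (J2) and the independence just noted, the left side is at least
\[
\frac t2\Big(\E\mmse(V^TV+D^{1/4}tI)-(D^{-\theta/2}+D^{-1})n\Big).
\]
Since $D^{1/4}t=sD^{-1/8}$ and $s/(bt)=D^{-1/8}$, we get
\[
\E\mmse(V^TV+sD^{-1/8}I)\le\mmse(sI)+(D^{-1/8}+D^{-\theta/2}+D^{-1})n .
\]
As $2^{-8}s^{-a}\le D\le s^{-a}$, all the claims follow with $c_1=a\theta/4$ and $s_*$ small enough.
\qed

{\em Proof of Theorem~\ref{thm:2}:} Choose $s_0\le s_*$ with $s_0^{c_1^2}\le1/2$ and $2s_0^{c_1}\le\e^3$. Put $s_{i+1}=s_i^{1+c_1}$, and let $i_*$ be the first index with $s_{i_*}<n^{-2}$. Then $\sum_{l\ge i}s_l^{c_1}\le2s_i^{c_1}$.

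Let $A_0$ be the $d\times n$ matrix of Theorem~\ref{thm:1} with accuracy $\e'=\e^3s_0/16$. For $i<i_*$, let $V_i$ be the matrix of Lemma~\ref{lem:round} with $s=s_i$. Draw all these matrices independently, and let $A$ be the stack of $A_0$ and the matrices $V_i/\e$. It has at most $d+\e n$ rows, and $\E A^TA\preceq(1+\e)I$. The numbers $\log(1/s_i)$, $i<i_*$, grow geometrically and are at most $2\log n$. So the $V_i$ use $O(\log n)$ random bits in total, while the number used by $A_0$ is bounded in terms of $\e$. For $\sigma\le1/\e$,
\begin{equation}\label{eq:stack}
\sigma^{-2}A^TA\succeq\sigma^{-2}A_0^TA_0+\sum_{l<i_*}V_l^TV_l .
\end{equation}

Let $X\in\Bc$ be finitely supported. By \eqref{eq:immse} and $\|\Gamma_S\|_F\le n$, removing $s_{i_*}I$ raises the $\mmse$ by at most $s_{i_*}n^2\le1$. Iterating Lemma~\ref{lem:round} therefore gives, for all $i<i_*$ and $S\succeq0$,
\begin{equation}\label{eq:ladder}
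\E\mmse\Big(S+\sum_{i\le l<i_*}V_l^TV_l\Big)\le\mmse(S+s_iI)+2s_i^{c_1}n+1 .
\end{equation}

For (i), use \eqref{eq:stack}, then \eqref{eq:ladder} with $i=0$, and then Corollary~\ref{cor:side} for $X/\sigma$ with $s=\sigma^2s_0$. This gives
\[
\E\mmse(\sigma^{-2}A^TA)\le\E\mmse(\sigma^{-2}G^TG)+\frac{4\e'n}{\sigma^2s_0}+\e^3n+1
\le\E\mmse(\sigma^{-2}G^TG)+\frac{\e n}2+1 .
\]
Projecting onto $\Bc$, we may assume that $\Delta$ takes values in $\Bc$. Its risk is then a continuous function of $x_o$, and the average of this risk under the law of $X$ is at least $\E\mmse(\sigma^{-2}G^TG)$. Lemma~\ref{lem:minimax} now gives (i) for $n\ge4/\e$.

For (ii), we may assume that $\sqrt{k/n}\le s_0$, since otherwise the zero decoder suffices when $C$ is large. Let $u(X)$ be a point of $\Cc$ nearest to $X$. Conditioning on $u(X)$ gives $J(sI)\le k\log2+\frac s2\E\|X-u(X)\|^2$. Hence
\[
\mmse(sI)\le\varphi_X(s)\le\E\|X-u(X)\|^2+2k/s .
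\]
Let $i$ be the last index with $s_i\ge\sqrt{k/n}$. Then $i<i_*$ and $s_i^2\le s_{i+1}<\sqrt{k/n}$. By \eqref{eq:stack}, and by \eqref{eq:ladder} with $S=0$,
\[
\E\mmse(\sigma^{-2}A^TA)\le\E\|X-u(X)\|^2+2\sqrt{kn}+2(k/n)^{c_1/4}n+1 .
\]
Lemma~\ref{lem:minimax} gives (ii) with $c=c_1/4$.
\qed

\section{Related work}\label{sec:related}

Recovery by minimizing Kolmogorov complexity goes back to Donoho, Kakavand and Mammen \cite{DKM}. It was extended to real signals and noisy measurements in \cite{JM,JMB,JMB2}, and to stationary sources in \cite{ZBD,JP}. The recovery guarantees in these works use matrices with independent entries. For i.i.d.\ signals, the information and the error of the Gaussian ensemble were determined in \cite{RP,BDMK}. Theorem~\ref{thm:1} transfers the information formula to most members of a constant list, and it applies equally to laws for which no formula is known. Korada and Montanari \cite{KM} proved universality results for matrices with independent entries, including sparse ones, by Lindeberg's method.

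Published derandomizations of compressed sensing that we know of concern particular structures, chiefly sparsity. Restricted isometries for $k$-sparse vectors can be generated from $O(k\log k\log n)$ bits \cite{BFMM}, and Euclidean sections of $\ell_1^n$ from $n^\gamma$ bits for any $\gamma>0$ \cite{GLW}. See also \cite{JKM,CM}. For one decoder fixed in advance, Newman's sampling argument \cite{Newman} gives a polynomial list of Gaussian matrices. That list is not explicit, and the argument does not cover all decoders at once.

For binary strings, Bauwens and Zimand \cite{BZ} construct one randomized compressor that competes with every compression scheme, and they prove logarithmic lower bounds on the randomness needed. The form of Theorem~\ref{thm:2}(i) follows their notion of optimality. Lossless condensers \cite{TUZ,GUV} are the finite-alphabet counterpart of part (ii). Over $\F_2$, linear condensers with a constant seed have been built from dimension expanders \cite{LZ}; see also \cite{Li}. These results use exact arithmetic on finite alphabets, and they do not address noise or Euclidean distortion.

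Several of our tools are borrowed. Lemma~\ref{lem:expander} is an instance of the construction of dimension and quantum expanders from group representations \cite{LuZe,Harrow}. Matrices of the form $\sum_lG_l\otimes U_l$, and their comparison by Gaussian interpolation, are familiar in the study of spectra \cite{HT,BBvH}. Weak side observations are a standard regularization in proofs of replica formulas \cite{BM}. The matrix $V$ in Lemma~\ref{lem:round} is the advice string of \cite{NW,Trevisan,TUZ}, built with the designs of \cite{RRV}. The main new steps are Lemmas~\ref{lem:key} and \ref{lem:half}, which turn a spectral gap into statements about the information of arbitrary laws.

\section{Conclusion}\label{sec:conclusion}

At a fixed sampling rate and noise level, universal sampling needs very little randomness. A constant number of explicit sparse matrices conveys the Gaussian amount of information about every source of bounded power. Polynomially many matrices attain the Gaussian reconstruction error on every signal, and polynomially many are necessary for polynomially small error on all small codebooks.

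Our lower bound concerns part (ii) of Theorem~\ref{thm:2}. We do not know whether a constant list suffices for part (i) without a side observation. We have also not determined the randomness needed when $d=o(n)$ or when the signal-to-noise ratio grows with $n$, both of which are allowed in \cite{JMB}.

\section*{Appendix A}

\begin{lemma}[Signed permutation expanders]\label{lem:expander}
For every admissible $m$ and $\lambda_0\in(0,1/2)$, there are explicit signed permutation matrices $U_1,\dots,U_L\in\R^{m\times m}$, with $L\le\lambda_0^{-O(1)}$, such that for all $M\in\R^{m\times m}$,
\[
\Big\|\frac1L\sum_lU_lMU_l^T-\frac{\tr M}mI\Big\|_F\le\lambda_0\|M\|_F .
\]
\end{lemma}

{\em Proof:} Let $m=q^2+q+1$, and let $\chi$ be the quadratic character of $\F_q$. Consider the real functions $f$ on $\F_q^3\setminus\{0\}$ with $f(av)=\chi(a)f(v)$ for all $a\neq0$. This space has an orthonormal basis indexed by the $m$ lines of $\F_q^3$. The group $SL_3(\mathbb Z)$ acts on it, through its quotient $SL_3(\F_q)$, by signed permutations $U_\gamma$.

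An operator that commutes with the action has an invariant kernel satisfying $\kappa(av,w)=\chi(a)\kappa(v,w)$. If $v$ and $w$ are linearly independent, some group element maps $(v,w)$ to $(av,w)$ with $\chi(a)=-1$, and so $\kappa(v,w)=0$. The operator is thus diagonal, and by transitivity it is scalar. Hence the action $M\mapsto U_\gamma MU_\gamma^T$ fixes no nonzero traceless matrix.

By Kazhdan's property (T) \cite{BHV}, there is an absolute $\kappa_0>0$ with the following property. In any orthogonal representation of $SL_3(\mathbb Z)$ without nonzero fixed vectors, every unit vector is moved a distance at least $\kappa_0$ by one of the twelve generators $I\pm E_{ij}$, $i\neq j$. Average the action over these generators and four copies of the identity. On traceless matrices the result is a symmetric operator with spectrum in $[-1/2,\,1-\kappa_0^2/32]$. Let the $U_l$ be given by all words of a suitable length $O(\log(1/\lambda_0))$ in these sixteen letters.
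\qed

\begin{lemma}[Weak designs \cite{RRV}]\label{lem:design}
For integers $\ell,b\ge1$ and $\rho>1$, there are subsets $T_1,\dots,T_b$ of size $\ell$ of a ground set of size $\ell\lceil\ell/\log\rho\rceil$ such that $\sum_{h<i}2^{|T_h\cap T_i|}\le\rho b$ for all $i$. They can be found in time polynomial in $b$ and the size of the ground set.
\end{lemma}

\begin{lemma}[From priors to individual signals]\label{lem:minimax}
Let $A$ take finitely many values, let $\sigma>0$, and let $\psi:\Bc\to\R$ be continuous. Suppose that $\E\mmse(\sigma^{-2}A^TA)\le\E\psi(X)$ for every finitely supported $X\in\Bc$. Then some decoder satisfies
\[
\E\|\Delta'(A,Ax+\sigma W)-x\|^2\le\psi(x)+1\qquad\text{for all }x\in\Bc .
\]
\end{lemma}

{\em Proof:} Consider decoders with values in $\Bc$. Their risk functions are uniformly equicontinuous, because the loss is bounded and Lipschitz and the law of the data is Lipschitz in $x$ in total variation. So it suffices to obtain the bound $\psi+1/2$ on a sufficiently fine finite net.

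The vectors indexed by the net that dominate the risk vector of some decoder form a convex set, since decoders can be averaged. If $\psi+1/2$ were outside this set, a separating hyperplane would give a probability distribution on the net under which every decoder has average risk at least $\E\psi(X)+1/2$. The posterior mean takes values in $\Bc$, so this contradicts the hypothesis.
\qed

\end{document}
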